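# Sharp Limits of Weak Signal Identification in Penalized Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable can be called a strong signal, a weak signal or noise according to the probability that a selection method detects it. Existing theory for recognizing these levels from data assumes an orthogonal design or a fixed number of covariates. In this paper, we determine when the levels can be recognized for an arbitrary design and an arbitrary selection method. With $n$ Gaussian observations, strong signals can be separated from weak ones, in the worst case, precisely when their probability of being missed is exponentially small in $\sqrt n$. We obtain the exact constant, the limiting minimax power function and the number of refits that resampling requires. A perturbation method with vanishing variance attains these limits, and the Lasso is a least favorable selection method. We then give a procedure for the Lasso that is valid in finite samples under every design. The signal strength it needs is free of the dimension and grows as the fourth root of the variance inflation factor, which is optimal within a factor of two. A dimension-free guarantee also holds for sparse models with more covariates than observations.

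## 1. Introduction

Penalized methods such as the Lasso [28] and the adaptive Lasso [32] return a list of selected variables. Some of these variables would appear in nearly every replication of the study, and others in only a fraction of them. Shi and Qu [24] turned this distinction into a definition of signal strength. They call a variable a strong signal, a weak signal or noise when its detection probability $P_d$ is high, moderate or low. They identify the level by plugging the least square estimator into $P_d$, and choose a confidence interval accordingly. Their theory is for orthogonal designs, and they pose correlated and high-dimensional designs as open problems.

Orthogonality makes $P_d$ an explicit function of a single coefficient. Under a general design, or with a data-driven tuning parameter, it depends on all coefficients at once. It is then unclear whether one data set can reveal the level of a variable by any procedure. Known impossibility results for estimating the distribution of a post-selection estimator [14] do not settle this question, because telling $P_d\le0.9$ from $P_d\ge0.9999$ asks for much less than consistent estimation.

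Several lines of work are related. Zhang et al. [31] allow correlated covariates and likelihood models, using an asymptotic approximation to $P_d$ with $p$ fixed. Li et al. [15] recover weak signals through their correlation with strong ones. For a single test, $P_d$ is the reproducibility probability [23], and its plug-in estimator is the bootstrap probability of a region [7, 25]. Stability selection [18, 22] estimates detection probabilities at half the sample size. Recently, Sun and Melikechi [27] obtained bands that flag the uncertain decisions of a bagged selector, and these are informative when the subsamples are small relative to $n$. Without a model, Kim and Barber [13] and Luo and Barber [17] show that black-box tests about an algorithm have little power unless the data suffice for many independent runs. None of these results gives the limits of identification, at the actual sample size, in the Gaussian linear model.

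In this paper, we find these limits. Suppose that a variable with $P_d\le\gamma$ may be declared strong with probability at most $\alpha$. We show that the best power which can be guaranteed, for all designs and selection methods, against
$$1-P_d\le \exp\big(-t\sqrt{n/2}\,\big)$$
converges to
$$\min\Big\{1,\ \frac{\alpha}{\Phi(\Phi^{-1}(\gamma)-t)}\Big\}.$$
This power is attained by a resampling procedure that treats the selection method as a black box. It cannot be improved even if the method is known to be the Lasso and only three coefficients are nonzero. We also show that the obstruction for the Lasso is collinearity. If the variable has variance inflation factor $V$, then $\Phi^{-1}(P_d)$ of order $V^{1/4}$ is necessary and sufficient, uniformly over the dimension.

Two ideas come from information theory. Smoothing an indicator function for a time of order $n^{-1/2}$ is the method of Liu, van Handel and Verdú [16]. As they note, it yields terms of the right order but not the exact constant. We obtain the constant from an isoperimetric inequality for two Gaussian variances, Lemma 1 in the Appendix. Our first lower bound uses random codes and soft covering [8], and the factor $1/2$ is the dispersion of the Gaussian channel at high signal-to-noise ratio [9, 20].

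Section 2 sets up the problem. Section 3 treats general selection methods, and Section 4 treats the Lasso. Section 5 contains a summary and discussion. All proofs are in the Appendix.

## 2. Penalized least squares and signal levels

We work with the linear model
$$y=X\theta+Z,\qquad Z\sim N(0,I_n),$$
where $X=(X_1,\dots,X_p)$ is fixed and $p$ is unrestricted. The error variance is known and scaled to one, and the columns satisfy $\|X_k\|=1$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

Fix a variable $j$. A *selection method* is a Borel function $\psi:\mathbb R^n\to[0,1]$, where $\psi(y)$ is the probability of selecting $j$ given the data. This covers nonconvex penalties, adaptive weights, and tuning by cross-validation or BIC. The Lasso minimizes
$$\tfrac12\|y-X\vartheta\|^2+\lambda\|\vartheta\|_1, \tag{2.1}$$
and we say that it selects $j$ if every minimizer has $\vartheta_j\ne0$. This method is denoted by $\psi_\lambda$.

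The detection probability is $P_d=P_d(\theta)=E_\theta\psi(y)$. Given $0<\gamma^w<\gamma^s<1$, we follow [24] and call variable $j$ a *strong signal* if $P_d>\gamma^s$, a *weak signal* if $\gamma^w<P_d\le\gamma^s$, and *noise* otherwise. Throughout, $0<\alpha<\min\{\gamma^s,1-\gamma^w\}$ is fixed, and
$$\gamma=\gamma^s,\qquad a=\Phi^{-1}(\gamma),\qquad t_*=a+z_\alpha>0 .$$

An identification rule $\phi$ declares the variable strong with probability $\phi(y)$. It may depend on $X$ and $\psi$. It is *valid* if $E_\theta\phi\le\alpha$ whenever $P_d(\theta)\le\gamma$. The best guaranteed power against signals missed with probability at most $e^{-L}$ is
$$\pi(X,\psi;L)=\sup_{\phi\text{ valid}}\ \inf\{E_\theta\phi:\ 1-P_d(\theta)\le e^{-L}\},$$
where an empty infimum equals one. Our limits are expressed through
$$\pi_*(t)=\min\{1,\ \alpha/\Phi(a-t)\},\qquad t\ge0 .$$
This function reaches one at $t=t_*$. Its initial value $\alpha/\gamma$ corresponds to the trivial rule that declares a selected variable strong with probability $\alpha/\gamma$.

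The natural starting point is the plug-in estimator $\widehat P_d=P_d(\hat\theta_{LS})$, which is also the parametric bootstrap selection frequency. It can fail completely under mild collinearity. Define the variance inflation factor
$$V_j=\operatorname{dist}\big(X_j,\operatorname{span}\{X_k:k\ne j\}\big)^{-2}.$$

**Proposition 1.** *For every $V>1$, there is a sequence of Lasso problems with invertible designs and $V_j=V$ along which $P_d\to0$, while $\widehat P_d\to1$ in probability.*

## 3. Weak Signal Identification for General Selection Methods

### 3.1. Perturbation Method

We perturb the response with much less noise than the bootstrap uses, and ask whether the variable is ever lost. Choose $0<\epsilon<\min\{\alpha,1-\gamma\}/3$, and set
$$t_\epsilon=\Phi^{-1}(\gamma+3\epsilon)-\Phi^{-1}(\alpha-2\epsilon),\qquad \eta=\sqrt{\frac{2\log(1/\epsilon)}n},\qquad \Lambda=\frac{1+\eta}{1-\eta}.$$
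Assume that $\eta<1$ and $t_\epsilon^2<2n$. Define
$$\rho=1-\frac{t_\epsilon}{\sqrt{2n}},\qquad \delta=1-\rho^2,\qquad c=\Phi\Big(\Phi^{-1}(\epsilon)-\Lambda t_\epsilon\sqrt{2/\delta}\Big).$$
With $Z'\sim N(0,I_n)$, the perturbed miss rate is
$$M(y)=E\{1-\psi(y+\sqrt\delta Z')\mid y\}.$$
We declare the variable strong when $M(y)<c$.

**Theorem 1.** *For every design, selection method and $\theta$, and any $0<\alpha<\gamma<1$:*

*(a) if $P_d\le\gamma$, then $P\{M(y)<c\}\le\alpha$;*

*(b) if $1-P_d\le e^{-L}$ with $t_\epsilon^2<L\le n/8$, then*
$$c\,P\{M(y)\ge c\}\le EM(y)\le \exp\big(-L+2t_\epsilon\sqrt L\,\big).$$

With $\epsilon=1/n$ and $n\to\infty$, we have $t_\epsilon\to t_*$ and $\Lambda\to1$, so that
$$\delta\sim t_*\sqrt{2/n},\qquad \log(1/c)\sim t_*\sqrt{n/2}. \tag{3.1}$$

Noise variables are identified by applying the same rule to $1-\psi$, with $1-\gamma^w$ in place of $\gamma$. The two declarations cannot both occur, since both cutoffs are below $1/2$. The remaining variables are declared weak. By Theorem 1(a), every weak signal is labeled correctly with probability at least $1-2\alpha$. If $\psi$ depends on $y$ only through $X^Ty$, we can work in the column space of $X$ and replace $n$ by the rank of $X$.

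### 3.2. Minimax Theories

The next theorem is our main result. Write $L_n=t\sqrt{n/2}$.

**Theorem 2.** *For every $t>0$,*
$$\lim_{n\to\infty}\ \inf_{X,\psi}\ \pi(X,\psi;L_n)=\pi_*(t).$$
*More precisely:*

*(a) a randomized version of the perturbation method is valid and has guaranteed power at least $\pi_*(t)-o(1)$, uniformly in $X$ and $\psi$;*

*(b) for any sequence $0<\lambda_n\le n$, there are designs with $\log p=O(n\log n)$ for which $\pi(X,\psi_{\lambda_n};L_n)\le\pi_*(t)+o(1)$. This remains true if $\theta$ is known to have at most three nonzero entries.*

The critical miss probability is therefore
$$\exp\Big\{-(1+o(1))\,\big(\Phi^{-1}(\gamma^s)+z_\alpha\big)\sqrt{n/2}\Big\}.$$
In particular, when the miss probability is only polynomially small in $n$, the trivial rule is asymptotically minimax. Part (b) includes the usual choices $\lambda_n\asymp\sqrt{\log p}$. The same limit holds if the infimum is restricted to $X=I_n$ and $\psi$ is arbitrary, since we may keep the function $\psi$ and the mean vectors from part (b).

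We next count the resamples. A *refitting rule with budget $B$* observes $y$, runs the selection method on at most $B$ response vectors, and then makes its declaration. It may choose the vectors adaptively and at random, but it has no other access to $\psi$.

**Theorem 3.** *Let $t>0$.*

*(a) The power in Theorem 2(a) is attained by a refitting rule with budget at most $e^{L_n}$.*

*(b) Let $X=I_n$. Suppose that a refitting rule with budget at most $e^{L_n}$ is valid for every deterministic selection method. Then, for the method $\psi\equiv1$,*
$$\inf_\theta P_\theta(\text{the variable is declared strong})\le\pi_*(t)+o(1).$$

A universally valid rule based on polynomially many refits thus guarantees no more than the trivial power $\alpha/\gamma$, even for a variable that is always selected. A practical procedure has to use the structure of the selection method. We now do this for the Lasso.

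## 4. Weak Signal Identification for the Lasso

### 4.1. Two-Step Identification Method

In the first step, we fit the Lasso without variable $j$. Let
$$Q(y)=\min_\beta\Big\{\tfrac12\|y-X_{-j}\beta\|^2+\lambda\|\beta\|_1\Big\},$$
let $r(y)$ be the residual of this fit, and put $f(y)=X_j^Tr(y)$. By the Karush–Kuhn–Tucker (KKT) conditions, the Lasso selects $j$ if and only if $|f(y)|>\lambda$.

In the second step, we restore variable $j$ with a linear penalty of sign $\varsigma\in\{-1,1\}$ and record the decrease in the objective:
$$G_\varsigma(y)=\sup_{u\in\mathbb R}\{Q(y)-Q(y-uX_j)-\varsigma\lambda u\}\in[0,\infty].$$
The identification statistic is
$$R_j=\begin{cases}\sqrt{2G_{\operatorname{sgn}f(y)}(y)}&\text{if }|f(y)|>\lambda,\\[2pt] -\min_{\varsigma}\sqrt{2G_\varsigma(y)}&\text{if }|f(y)|\le\lambda.\end{cases}$$
It requires at most three convex programs. For a selected variable, $R_j^2/2$ is the increase in the minimum of (2.1) when that variable is deleted.

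Put $\nu_1=\Phi^{-1}(\gamma^w)-z_\alpha<0$ and $\nu_2=\Phi^{-1}(\gamma^s)+z_\alpha>0$. The identified noise, weak and strong sets are
$$\widehat S^{(N)}=\{j:R_j<\nu_1\},\qquad \widehat S^{(W)}=\{j:\nu_1\le R_j\le\nu_2\},\qquad \widehat S^{(S)}=\{j:R_j>\nu_2\}.$$
Under an orthogonal design, $R_j=|\hat\theta_{LS,j}|-\lambda$. The method then reduces to thresholding the least square estimator as in [24], with differently calibrated thresholds.

### 4.2. Finite Sample Theories

Validity needs no condition on the design. For power, we use either of the following conditions, where $s\ge0$ is the threshold under consideration.

**(C1)** $V_j<\infty$. In this case set
$$K=\Big(\frac{1+\sqrt{4V_j-3}}2\Big)^{1/2},\qquad \Delta=0 .$$

**(C2)** $\theta$ is supported on a set $\mathcal A$ of size $q$, and there are positive constants $\kappa_0,\kappa_-,\kappa_+$ and an integer $k$ such that:

- $\kappa_0\|v_{\mathcal A}\|_1\le\sqrt q\,\|Xv\|$ whenever $\|v_{\mathcal A^c}\|_1\le3\|v_{\mathcal A}\|_1$;
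- $\kappa_-\|v\|^2\le\|Xv\|^2\le\kappa_+\|v\|^2$ whenever $v$ has at most $2k$ nonzero entries;
- $\sqrt{k/\kappa_+}>6\sqrt q/\kappa_0+4s/\lambda$.

In this case set $K=\kappa_-^{-1/2}$ and $\Delta=2p\,\Phi(-\lambda/2)$.

The first two parts of (C2) are the usual compatibility and sparse Riesz conditions; see [1, 30]. For $u,x\ge0$, write
$$h_u(x)=\Phi\big(\Phi^{-1}(x\wedge1)+u\big),\qquad c_\lambda=\frac{\Phi(\lambda)}{2\Phi(\lambda)-1}.$$
The constant $c_\lambda$ decreases in $\lambda$, and is below $1.024$ for $\lambda\ge2$.

**Theorem 4.** *Let $\lambda>0$ and $s\ge0$.*

*(a) For every design and every $\theta$,*
$$P(R_j>s)\le\Phi\big(\Phi^{-1}(P_d)-s\big),\qquad P(R_j<-s)\le\Phi\big(-\Phi^{-1}(P_d)-s\big).$$

*(b) Under (C1) or (C2),*
$$P(R_j\le s)\le h_{Ks}\big(c_\lambda(1-P_d)\big)+\Delta,\qquad P(R_j\ge-s)\le2h_{Ks}(P_d/2)+\Delta .$$

By part (a), a variable is wrongly declared strong with probability at most $\alpha$, and the same holds for noise. Replacing $\alpha$ by $\alpha/(2p)$ controls both errors over all variables together. By part (b), a variable is declared strong with probability at least $1-\beta-\Delta$ once
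$$1-P_d\le c_\lambda^{-1}\,\Phi(-K\nu_2-z_\beta).$$

Under (C1), this requirement involves neither $n$, $p$ nor sparsity. It is also insensitive to collinearity. For $V_j=1,13,73$ we have $K=1,2,3$, whereas the standard error of $\hat\theta_{LS,j}$ is $1,3.6,8.5$.

Condition (C2) allows $p>n$. For Gaussian designs with well-conditioned covariance and $\lambda=3\sqrt{\log p}$, we have $\Delta\to0$, and (C2) holds with high probability and fixed constants for $q$ up to a small multiple of $n/\log p$ [21, 30]. Identification therefore does not need the sparsity $q\lesssim\sqrt n/\log p$ that arises for root-$n$ confidence intervals [4, 11].

The last theorem shows that the fourth root in (C1) is intrinsic. Let $\pi_V(L)$ be the infimum of $\pi(X,\psi_\lambda;L)$ over all $\lambda\ge1$ and all designs of full column rank, of any size, with $V_j\le V$.

**Theorem 5.** *For every $t>0$,*
$$\pi_*(t)\le\liminf_{V\to\infty}\pi_V\big(t^2\sqrt V/2\big)\le\limsup_{V\to\infty}\pi_V\big(t^2\sqrt V/2\big)\le\pi_*(2t).$$
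*The power $\pi_*(t)$ is attained by randomized thresholding of $R_j$.*

Here the alternative corresponds to $\Phi^{-1}(P_d)\ge(1+o(1))\,tV^{1/4}$. The smallest strength that can be identified with power tending to one thus lies between $t_*V^{1/4}/2$ and $t_*V^{1/4}$.

## 5. Summary and Discussion

We have determined how strong a signal must be before one data set can show that it is strong. For general selection methods, the miss probability must be exponentially small in $\sqrt n$, and the minimax power and the resampling cost are governed by the same function $\pi_*$. For the Lasso, the square root of the variance inflation factor takes the place of $\sqrt n$, and a few refits suffice. This answers the identification part of the questions in [24] on correlated and high-dimensional designs. Confidence intervals for the coefficients are a separate problem, which we have not studied.

Some limitations remain. The errors are Gaussian with known variance. Section 4 assumes that $\lambda$ does not depend on $y$, so data-driven tuning and adaptive weights are covered only by the general guarantees in Section 3. The Lasso designs in Theorem 2(b) have very many columns, and we do not know the worst case for the Lasso when $p$ is polynomial in $n$. Finally, we have not closed the factor of two in Theorem 5.

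## Appendix: Notations and Proofs

### A.1. Notations and standard facts

The function $h_u$ is nondecreasing and concave on $[0,\infty)$, because its derivative on $(0,1)$ is $\exp\{-u\Phi^{-1}(x)-u^2/2\}$. Let $Z\sim N(0,I_d)$. We use four standard facts.

**(F1)** Gaussian isoperimetry [2, 26]. For Borel $E\subset\mathbb R^d$ and $u>0$, we have $P\{\operatorname{dist}(Z,E)<u\}\ge h_u(P(Z\in E))$.

**(F2)** For Borel $g:\mathbb R^d\to[0,1]$, we have $Eg(Z+v)\le h_{\|v\|}(Eg(Z))$. This is the Neyman–Pearson lemma. It is used in the same way in randomized smoothing [6].

**(F3)** Caffarelli's theorem in one dimension [3]. A law on an interval with density $e^{-W}$, where $W''\ge D>0$, is the image of $N(0,1)$ under a $D^{-1/2}$-Lipschitz map.

**(F4)** By the Chernoff bound, for $0<\eta<1$, each of the events $\|Z\|>(1+\eta)\sqrt d$ and $\|Z\|<(1-\eta)\sqrt d$ has probability at most $e^{-d\eta^2/2}$.

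The Lasso residual for a design $X$ is the projection of $y$ on $\{r:\|X^Tr\|_\infty\le\lambda\}$ [29]. By the KKT conditions, the inner product of the residual with an active column is $\lambda$ times the sign of its coefficient. In particular, $r(y)$ is the projection of $y$ on $\mathcal K=\{r:\|X_{-j}^Tr\|_\infty\le\lambda\}$.

By duality, $Q(y)=\max_{r\in\mathcal K}\{\langle r,y\rangle-\|r\|^2/2\}$. Hence $Q$ is convex with 1-Lipschitz gradient $r(y)$, and by [19, Theorem 2.1.5],
$$\tfrac12\|r(y)-r(y')\|^2\le Q(y)-Q(y')-\langle r(y'),y-y'\rangle\le\tfrac12\|y-y'\|^2 . \tag{A.1}$$

### A.2. Lemmas

The first lemma uses the fact that $\|Z\|$ has variance close to $1/2$, rather than the value $1$ that (F1) allows.

**Lemma 1.** *Let $0<\epsilon<1/3$, and let $\eta<1$ and $\Lambda$ be as in Section 3.1. Suppose that $t=z+z'>0$, and that Borel sets $C,E\subset\mathbb R^n$ satisfy*
$$P(Z\in C)>\Phi(-z)+2\epsilon,\qquad P(Z\in E)\ge\Phi(-z')+2\epsilon .$$
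*Then there are $u\in C$ and $u'\in E$ such that, for $0\le\rho\le1$,*
$$\|u-\rho u'\|^2\le\Lambda^2\{t^2+2(1-\rho)^2n\}.$$

*Proof.* Put $\bar r=(1+\eta)\sqrt n$. Conditionally on $\|Z\|\le\bar r$, the radius $\|Z\|$ has density proportional to $r^{n-1}e^{-r^2/2}$ on $(0,\bar r]$. By (F3), this is the law of $\mathsf r(\xi)$, where $\xi\sim N(0,1)$ and $\mathsf r$ is $D^{-1/2}$-Lipschitz with
$$D=1+\frac{n-1}{\bar r^2}\ge\frac{2-1/n}{(1+\eta)^2}\ge\frac2{\Lambda^2}.$$
The last inequality holds because $\eta\ge1/(2n)$.

Let $G\sim N(0,I_n)$ be independent of $\xi$. Then $\Psi(\xi,G)=\mathsf r(\xi)G/\|G\|$ has the law of $Z$ given $\|Z\|\le\bar r$. Intersect $\Psi^{-1}(C)$ and $\Psi^{-1}(E)$ with $\{\|G\|\ge(1-\eta)\sqrt n\}$. By (F4), the resulting subsets of $\mathbb R^{n+1}$ have Gaussian measure greater than $\Phi(-z)$ and at least $\Phi(-z')$, respectively. By (F1), they contain points $(\xi,G)$ and $(\xi',G')$ with
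$$(\xi-\xi')^2+\|G-G'\|^2\le t^2 .$$

Write the images of these points under $\Psi$ as $u=re$ and $u'=r'e'$, where $e=G/\|G\|$ and $e'=G'/\|G'\|$. Since $\|G-G'\|^2\ge\|G\|\|G'\|\|e-e'\|^2$, we have $rr'\|e-e'\|^2\le\Lambda^2\|G-G'\|^2$. Therefore
$$\begin{aligned}\|u-\rho u'\|^2&=(r-\rho r')^2+\rho rr'\|e-e'\|^2\\&\le2(r-r')^2+2(1-\rho)^2\bar r^2+\Lambda^2\|G-G'\|^2 .\end{aligned}$$
The claim follows from $2(r-r')^2\le\Lambda^2(\xi-\xi')^2$ and $\bar r^2\le\Lambda^2n$. ∎

The second lemma supplies the estimates for our lower bounds. Let $m\in\{n-2,n\}$, and put
$$\nu=(m-1)/2,\qquad H=n^2,\qquad \tau_x=\nu+x\sqrt\nu .$$
Let $U$ be the uniform law on the unit sphere of $\mathbb R^m$. Draw $v\sim U$ and $Y\sim N(Hv,I_m)$. Let $\ell(v,y)$ be the posterior density of $v$ with respect to $U$, given $Y=y$. Define
$$T(v,y)=H^2\big(1-\langle v,y\rangle/\|y\|\big),\qquad \mathcal Y=\{y:\ |\|y\|-H|\le2\sqrt n\},$$
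with $T(v,0)=\infty$. Note that $P(Y\in\mathcal Y)\to1$. Finally, put
$$\operatorname{cap}(x)=U\{v:T(v,y)\le\tau_x\},\qquad \bar\ell(x)=\sup\{\ell(v,y):y\in\mathcal Y,\ T(v,y)\ge\tau_x\}.$$
The first quantity is the same for all $y\ne0$.

**Lemma 2.** *Fix real $x,x'$ and let $n\to\infty$.*

*(a) $P\{T(v,Y)\le\tau_x\mid Y=y\}\to\Phi(x)$ uniformly in $y\in\mathcal Y$. Also, $P\{T(v,Y)\le\tau_x\mid v\}$ does not depend on $v$ and tends to $\Phi(x)$.*

*(b) For large $n$, we have $\operatorname{cap}(x)\,\bar\ell(x')\le2e^{-(x'-x)\sqrt\nu}$ and $1/n\le\bar\ell(x')\le e^{O(n\log n)}$.*

*Proof.* Under $U$, the variable $T=T(v,y)$ has density $C_nw^{\nu-1}\{1-w/(2H^2)\}_+^{\nu-1}$ on $w>0$, for a constant $C_n$. With $b=\|y\|/H$, we have $\ell=e^{-bT}/E_Ue^{-bT}$. On $\mathcal Y$, $|b-1|\le2n^{-3/2}$, so $b^\nu\to1$ uniformly. If $W$ has the Gamma$(\nu,1)$ law, then
$$E_Ue^{-bT}=C_n\Gamma(\nu)b^{-\nu}\,E\{1-W/(2bH^2)\}_+^{\nu-1}.$$
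By Bernoulli's inequality, the last expectation lies between $1-\nu^2/(2bH^2)$ and $1$. It follows that $E_Ue^{-bT}\sim C_n\Gamma(\nu)$, and that the posterior law of $bT$ is within $o(1)$ of the law of $W$ in total variation. Both statements are uniform on $\mathcal Y$. The central limit theorem gives the first claim in (a). Averaging over $Y$ and using rotation invariance gives the second.

For (b), since $b\tau_{x'}=\tau_{x'}+o(1)$,
$$\bar\ell(x')\le\frac{(1+o(1))e^{-\tau_{x'}}}{C_n\Gamma(\nu)},\qquad \operatorname{cap}(x)\le\frac{C_n\tau_x^\nu}{\nu}.$$
Now $\Gamma(\nu+1)\ge\int_{\tau_x}^\infty w^\nu e^{-w}dw\ge\tau_x^\nu e^{-\tau_x}$, which bounds the product. The upper bound on $\bar\ell(x')$ follows from $1/C_n\le(2H^2)^\nu$. The lower bound follows from $\bar\ell(x')\ge P(T\ge\tau_{x'}\mid Y=y)\to\Phi(-x')$ for $y\in\mathcal Y$. ∎

**Lemma 3.** *Let $f:\mathbb R^n\to\mathbb R$ be 1-Lipschitz and nondecreasing along a unit vector $e$. Put $\mathcal B=\{|f|\le\lambda\}$. If $y\sim N(\mu,I_n)$ and $u\ge0$, then*
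$$P(y\in\mathcal B+[-u,u]e)\le h_u\big(c_\lambda P(y\in\mathcal B)\big).$$

*Proof.* We may take $\mu=0$. Every nonempty section $I$ of $\mathcal B$ along $e$ is an interval of length at least $2\lambda$. Let $P_1$ be the standard normal law on the line. We claim that
$$P_1(I+[-u,u])\le h_u(c_\lambda P_1(I)).$$
This is clear if $I$ is empty or unbounded. Otherwise, by symmetry, let $I=[x-l,x+l]$ with $x\ge0$ and $l\ge\lambda$. Log-concavity of $\Phi$ gives
$$\frac{\Phi(-x-l)}{\Phi(-x+l)}\le\frac{\Phi(-l)}{\Phi(l)}\le\frac{\Phi(-\lambda)}{\Phi(\lambda)}.$$
Thus $\Phi(l-x)\le c_\lambda P_1(I)$. Since $P_1(I+[-u,u])\le\Phi(l-x+u)$, the claim follows. Integrating over the sections and applying Jensen's inequality completes the proof. ∎

### A.3. Proof of Theorem 1

(a) Let $\mu=X\theta$. Since $\rho Z+\sqrt\delta Z'$ is standard normal,
$$EM(\mu+\rho Z)=1-P_d\ge1-\gamma.$$
Hence the set $E=\{u':M(\mu+\rho u')\ge\epsilon\}$ has Gaussian measure at least $1-\gamma-\epsilon$.

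Suppose that $C=\{u:M(\mu+u)<c\}$ has Gaussian measure greater than $\alpha$. Apply Lemma 1 with $z=-\Phi^{-1}(\alpha-2\epsilon)$ and $z'=\Phi^{-1}(\gamma+3\epsilon)$. Since $2(1-\rho)^2n=t_\epsilon^2$, it gives $u\in C$ and $u'\in E$ with $\|u-\rho u'\|\le\sqrt2\Lambda t_\epsilon$. By (F2),
$$M(\mu+\rho u')\le h_{\Lambda t_\epsilon\sqrt{2/\delta}}\big(M(\mu+u)\big)<h_{\Lambda t_\epsilon\sqrt{2/\delta}}(c)=\epsilon .$$
This contradicts $u'\in E$.

(b) Let $\mathcal L$ be the likelihood ratio of $N(\mu,(1+\delta)I_n)$ to $N(\mu,I_n)$. Then $EM(y)=E\{(1-\psi(y))\mathcal L(y)\}$. Take $k=\sqrt L/t_\epsilon>1$. Since $\delta\le t_\epsilon\sqrt{2/n}$, we have $k\delta\le1/2$ and $n\delta^2\le2t_\epsilon^2$. A Gaussian integral gives
$$\log E\mathcal L^k=-\frac n2\Big[(k-1)\log(1+\delta)+\log\{1-(k-1)\delta\}\Big]\le\frac n2k^2\delta^2\le k^2t_\epsilon^2 .$$
Here we used $\log(1+\delta)\ge\delta-\delta^2/2$, and $-\log(1-x)\le x+x^2$ for $0\le x\le1/2$. By Hölder's inequality,
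$$EM(y)\le(1-P_d)^{1-1/k}e^{kt_\epsilon^2}\le\exp(-L+2t_\epsilon\sqrt L).$$
The remaining inequality is Markov's. ∎

### A.4. Proof of Theorem 2

**Part (a).** Fix $0<t'<\min\{t,t_*\}$ and put $\alpha'=\Phi(a-t')\in(\alpha,\gamma)$. Define $\delta$ and $c$ as in Section 3.1, with $\alpha'$ in place of $\alpha$ and $\epsilon=1/n$. By (3.1), $\log(1/c)\sim t'\sqrt{n/2}$.

Run the selection method independently on $B=\lceil n/c\rceil$ draws from $N(y,\delta I_n)$. If every run selects $j$, declare the variable strong with probability $\alpha/(\alpha'+e^{-n})$.

If $P_d\le\gamma$, Theorem 1(a) shows that all runs select $j$ with probability at most $\alpha'+(1-c)^B\le\alpha'+e^{-n}$. The rule is therefore valid. If $1-P_d\le e^{-L_n}$, Theorem 1(b) shows that some run misses $j$ with probability at most
$$B\,EM(y)\le\exp\{-(t-t'+o(1))\sqrt{n/2}\}.$$
Hence the guaranteed power tends to $\alpha/\alpha'$, uniformly in $X$ and $\psi$. Letting $t'$ increase slowly to $\min\{t,t_*\}$ proves (a).

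**Part (b).** Fix $-a<x_0<x_1<x_2$ and $x'>x_2+t$, and put $\kappa=\Phi(-x')$. We use Lemma 2 with $m=n-2$, and write $\lambda=\lambda_n$.

*Step 1. Two overlapping mixtures.* Let $g$ be the marginal density of $Y$. Take an $n^{-5}$-net $W_0$ of the sphere with $\log|W_0|=O(n\log n)$. Let $\Pi$ be the law of the net point nearest to $v\sim U$, and let $g_1$ be the density of the mixture of $N(Hw,I_m)$ over $w\sim\Pi$. Then $\int|g-g_1|\le Hn^{-5}\to0$.

Draw $v_1,\dots,v_N$ independently from $U$, where $N=\lceil n\bar\ell(x')\rceil$. Let $g_0$ be the density of the uniform mixture of the laws $N(Hv_k,I_m)$. Then
$$\frac{g_0(y)}{g(y)}\ge\frac1N\sum_{k=1}^N\ell(v_k,y)\,1\{T(v_k,y)\ge\tau_{x'}\}.$$
Uniformly in $y\in\mathcal Y$, the right side has mean $\kappa+o(1)$ and variance at most $\bar\ell(x')/N\le1/n$. Thus $E\int(\kappa g-g_0)_+\to0$.

Put $T_{\min}(y)=\min_kT(v_k,y)$, and let $W_1$ be the set of $w\in W_0$ such that
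$$P_Z\{T_{\min}(Hw+Z)\le\tau_{x_2}\}\le e^{-L_n}/2 .$$
For each $w$, the left side has expectation at most $N\operatorname{cap}(x_2)$ over $v_1,\dots,v_N$. By Markov's inequality and Lemma 2(b),
$$E\{1-\Pi(W_1)\}\le8n\exp\{L_n-(x'-x_2)\sqrt\nu\}\to0.$$
We can therefore fix $v_1,\dots,v_N$, for each $n$, so that
$$\int(\kappa g_1-g_0)_+\to0,\qquad \Pi(W_1)\to1. \tag{A.2}$$

*Step 2. A Lasso that thresholds $T_{\min}$.* Write points of $\mathbb R^n$ as $(y_1,y_2,y')\in\mathbb R\times\mathbb R\times\mathbb R^m$. Let $W=W_0\cup\{v_1,\dots,v_N\}$ and $b=1-\tau_{x_1}/H^2$. For small $\zeta>0$, the design has the following unit columns:

- the target $X_j=(\sqrt{1-b^2\zeta^2},\,b\zeta,\,0)$;
- the competitors $C_k=(\sqrt{1-\zeta^2},\,0,\,\zeta v_k)$, for $k\le N$;
- the column $(0,1,0)$, and the columns $(0,0,w)$ for $w\in W$.

Then $\log p=O(n\log n)$. For $w\in W$, let $\theta^w$ have coefficient $2n$ on $X_j$, coefficient $2n$ on $(0,1,0)$, coefficient $H$ on $(0,0,w)$, and zeros elsewhere.

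Fix a large $n$, a point $w$ and the noise vector, and let $\zeta\to0$. The response converges to $(y_1,y_2,y')=(2n,2n,Hw)+Z$. The limiting columns span $\mathbb R^n$, so the polytopes $\{r:\|X^Tr\|_\infty\le\lambda\}$ converge in Hausdorff distance to
$$[-\lambda,\lambda]^2\times\mathcal K_W,\qquad \mathcal K_W=\{r':|\langle w',r'\rangle|\le\lambda\text{ for all }w'\in W\}.$$
Outside an event of probability at most $3\Phi(-n)$, each of $y_1$, $y_2$ and $\|y'\|$ exceeds $\lambda$. The residual $r_\zeta$ of the full Lasso then converges to $(\lambda,\lambda,r')$, where $r'$ is the projection of $y'$ on $\mathcal K_W$.

We show that $r'$ is close to $\lambda e$, where $e=y'/\|y'\|$. The set $\mathcal K_W$ contains the ball of radius $\lambda$. By the net property, it lies in the ball of radius $\lambda/(1-n^{-10}/2)$. The first inclusion gives $\|r'\|\ge\lambda$ and $\|y'-r'\|\le\|y'\|-\lambda$. Squaring the latter inequality yields $\langle e,r'\rangle\ge\lambda$, and so
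$$\|r'-\lambda e\|^2\le\|r'\|^2-\lambda^2\le4\lambda^2n^{-10}.$$
Consequently,
$$\lim_{\zeta\to0}\frac{H^2\langle X_j-C_k,r_\zeta\rangle}{\lambda\zeta}=H^2\Big(b-\frac{\langle v_k,r'\rangle}\lambda\Big)=T(v_k,y')-\tau_{x_1}+d_k,\qquad |d_k|\le\frac2n. \tag{A.3}$$

For small $\zeta$, the target and all competitors have inner products with $r_\zeta$ in $(0,\lambda]$. The first coordinate of the fitted vector is positive, so at least one of these columns is active in every solution. An active one must have inner product exactly $\lambda$. By (A.3), for all sufficiently small $\zeta$:

- if $T_{\min}(y')\le\tau_{x_0}$, some competitor has a larger inner product than the target, so $j$ is not selected;
- if $T_{\min}(y')>\tau_{x_2}$, every competitor has a smaller inner product than the target, so $j$ is selected.

Fatou's lemma and Lemma 2(a) now give, for large $n$,
$$\liminf_{\zeta\to0}\{1-P_d(\theta^{v_k})\}\ge\Phi(x_0)-o(1)>1-\gamma\qquad(k\le N),$$
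$$\limsup_{\zeta\to0}\{1-P_d(\theta^{w})\}\le e^{-L_n}/2+3\Phi(-n)<e^{-L_n}\qquad(w\in W_1).$$
There are finitely many parameters. Hence we can fix $\zeta=\zeta_n>0$ so that $P_d(\theta^{v_k})\le\gamma$ for all $k$, and $1-P_d(\theta^w)\le e^{-L_n}$ for all $w\in W_1$.

*Step 3. The power bound.* Under $\theta^w$, the first two coordinates of the response have a law that does not depend on $w$. They are independent of $y'\sim N(Hw,I_m)$. Let $\phi$ be valid, and let $\bar\phi(y')$ be its average over these two coordinates. By (A.2),
$$\alpha\ge\int\bar\phi\,g_0\ge\kappa\int\bar\phi\,g_1-o(1)\ge\kappa\min_{w\in W_1}E_{\theta^w}\phi-o(1).$$
The remainder does not depend on $\phi$. Since $x'$ can be arbitrarily close to $t-a$, a diagonal choice of the constants proves (b). Only parameters with three nonzero entries were used. ∎

### A.5. Proof of Theorem 3

The rule in the proof of Theorem 2(a) uses $\lceil n/c\rceil\le e^{L_n}$ refits for large $n$. This proves (a).

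For (b), use Lemma 2 with $m=n$, and fix $x>-a$ and $x'>x+t$. Let $\psi_v(y)=1\{T(v,y)>\tau_x\}$. At $\theta=Hv$, its detection probability tends to $\Phi(-x)<\gamma$. For large $n$, the rule applied to $\psi_v$ at this parameter therefore declares the variable strong with probability at most $\alpha$.

We couple two runs of the rule, in the spirit of [13, 17]. Draw $v\sim U$ and $Y\sim N(Hv,I_n)$. When the rule is applied to $\psi\equiv1$, its queries $u_1,\dots,u_B$ and its output $\phi_1\in\{0,1\}$ depend only on $Y$ and its internal randomness. If $T(v,u_i)>\tau_x$ for all $i$, the run on $\psi_v$ receives the same answers and also outputs $\phi_1$.

Given $Y\in\mathcal Y$ and the internal randomness, this event has probability at least
$$P\{T(v,Y)\ge\tau_{x'}\mid Y\}-B\,\bar\ell(x')\operatorname{cap}(x)=\Phi(-x')-o(1),$$
by a union bound and Lemma 2. Thus $\alpha\ge\Phi(-x')E\phi_1-o(1)$. The infimum in (b) is at most $E\phi_1$. Letting $x\downarrow-a$ and $x'\downarrow t-a$ completes the proof. ∎

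### A.6. Proof of Theorem 4

Write $R=R_j$ and $\mathcal B=\{|f|\le\lambda\}$. Since $\nabla Q=r$,
$$G_\varsigma(y)=\sup_u\int_0^u\{f(y-vX_j)-\varsigma\lambda\}\,dv . \tag{A.4}$$
In particular, $R>0$ if and only if $y\notin\mathcal B$.

**Part (a).** Suppose that $f(y')=\varsigma\lambda$. By (A.1), for every $u$,
$$\begin{aligned}Q(y)&\le Q(y')+\langle r(y'),y-y'\rangle+\tfrac12\|y-y'\|^2,\\ Q(y-uX_j)&\ge Q(y')+\langle r(y'),y-y'\rangle-\varsigma\lambda u .\end{aligned}$$
Subtracting gives $2G_\varsigma(y)\le\|y-y'\|^2$.

If $y\notin\mathcal B$, every segment from $y$ to $\mathcal B$ contains a point where $f=\lambda\operatorname{sgn}f(y)$. Hence $R\le\operatorname{dist}(y,\mathcal B)$. If $y\in\mathcal B$, every segment from $y$ to $\mathcal B^c$ contains a point where $|f|=\lambda$. Hence $-R\le\operatorname{dist}(y,\mathcal B^c)$. Applying (F1) to $\mathcal B$ and $\mathcal B^c$ proves (a) for $s>0$. The case $s=0$ is immediate.

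**Part (b).** Add the first inequality in (A.1) to the same inequality with $y$ and $y'$ exchanged. For $u>0$, this gives
$$u\{f(y+uX_j)-f(y)\}\ge\|r(y+uX_j)-r(y)\|^2 . \tag{A.5}$$
Thus $f$ is nondecreasing along $X_j$. It is also 1-Lipschitz.

*Claim.* There is a fixed vector $w$ with $\|w\|=K$, along which $f$ is nondecreasing, such that the following holds outside an event of probability at most $\Delta$. If $|R|\le s$, and $\varsigma$ is the sign used in the definition of $R$, then
$$f(y-s'w)<\varsigma\lambda<f(y+s'w)\qquad\text{for all }s'>s. \tag{A.6}$$

We first deduce (b), working outside the exceptional event. If $R\le s$, then either $y\in\mathcal B$, or (A.6) and continuity give $y\in\mathcal B+[-s',s']w$. Lemma 3 yields the first bound as $s'\downarrow s$.

If $R\ge-s$, then $f(y+s'w)>\lambda$ or $f(y-s'w)<-\lambda$. This follows from monotonicity when $R>0$, and from (A.6) otherwise. By (F2) and concavity, the union of these two events has probability at most
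$$h_{Ks'}\big(P\{f(y)>\lambda\}\big)+h_{Ks'}\big(P\{f(y)<-\lambda\}\big)\le2h_{Ks'}(P_d/2).$$
Letting $s'\downarrow s$ gives the second bound.

*Proof of the claim under (C1).* Put $V=V_j$. Let $e$ be the unit vector along the residual of $X_j$ on the other columns, so that $\langle X_j,e\rangle=V^{-1/2}$. The set $\mathcal K$ is invariant under translation along $e$. Hence
$$\langle r(y),e\rangle=\langle y,e\rangle,\qquad f(y+ue)=f(y)+u/\sqrt V.$$
The first identity shows that the right side of (A.5) is at least $u^2/V$. Thus $f$ increases at rate at least $1/V$ along $X_j$.

Define
$$b_1=\frac{\sqrt V}{(4V-3)^{1/4}},\qquad b_2=\frac{V-b_1^2}{2b_1\sqrt V}\ge0,\qquad w=b_1X_j+b_2e .$$
Then $f$ is nondecreasing along $w$, and
$$\|w\|^2=b_1^2+b_2^2+\frac{2b_1b_2}{\sqrt V}=\frac{4V-3}{4V}b_1^2+\frac V{4b_1^2}+\frac12=K^2 .$$
Taking $u=s'b_1$ in (A.4) gives
$$\frac{s'^2}2>G_\varsigma(y)\ge u\{f(y-uX_j)-\varsigma\lambda\}+\frac{u^2}{2V}.$$
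This rearranges to $f(y-uX_j)-\varsigma\lambda<s'b_2/\sqrt V$, which says that $f(y-s'w)<\varsigma\lambda$. Taking $u=-s'b_1$ gives the other half of (A.6) in the same way.

*Proof of the claim under (C2).* Take $w=KX_j$. The event $\|X^TZ\|_\infty\le\lambda/2$ has probability at least $1-\Delta$, and we work on it.

Let $\hat\theta$ minimize (2.1), with $\hat\theta_j=0$ if $j$ is not selected. Let $\hat r$ be its residual, and put $v=\hat\theta-\theta$. Comparing the objective at $\hat\theta$ and at $\theta$ gives
$$\|Xv\|^2\le3\lambda\|v_{\mathcal A}\|_1-\lambda\|v_{\mathcal A^c}\|_1.$$
By the first part of (C2), $\|\hat r-Z\|=\|Xv\|\le3\lambda\sqrt q/\kappa_0$.

Let $J=\{u:\ u\,(f(y-uX_j)-\varsigma\lambda)\ge0\}$. For $u\in J$, (A.1) gives
$$\tfrac12\|r(y)-r(y-uX_j)\|^2\le G_\varsigma(y)\le s^2/2 .$$
Clearly $0\in J$. If $j$ is selected, then $\hat\theta_j$ has sign $\varsigma$, and $f(y-\hat\theta_jX_j)=\varsigma\lambda$ by the KKT conditions. In either case $\hat\theta_j\in J$ and $\hat r=r(y-\hat\theta_jX_j)$. Therefore, for every $u\in J$,
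$$\|r(y-uX_j)-Z\|\le3\lambda\sqrt q/\kappa_0+2s<\frac\lambda2\sqrt{k/\kappa_+}.$$

Suppose that a minimizer in the definition of $Q(y-uX_j)$ had $k$ active columns. Each would have inner product at least $\lambda/2$ in absolute value with $r(y-uX_j)-Z$. The upper sparse eigenvalue bound would then contradict the last display. All these minimizers thus have fewer than $k$ nonzero entries.

It follows that $r(y)-r(y-uX_j)=Xv'$, where $v'_j=u$ and $v'$ has at most $2k$ nonzero entries. Hence $\kappa_-u^2\le s^2$, that is, $J\subset[-Ks,Ks]$. The statement $\pm Ks'\notin J$ is exactly (A.6). ∎

### A.7. Proof of Theorem 5

For the first inequality, fix $0<t'<\min\{t,t_*\}$. By Theorem 4(a), the rule
$$\phi=\frac{\alpha}{\Phi(a-t')}\,1\{R_j>t'\}$$
is valid. As $V\to\infty$, we have $K\le(1+o(1))V^{1/4}$. Uniformly in $\lambda\ge1$, we also have $\Phi^{-1}(c_\lambda e^{-t^2\sqrt V/2})\sim-tV^{1/4}$. Theorem 4(b) shows that the guaranteed power tends to $\alpha/\Phi(a-t')$. Let $t'\uparrow\min\{t,t_*\}$.

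For the last inequality, let $e_*,e_0,e_1,\dots,e_N$ be an orthonormal basis of $\mathbb R^{N+2}$. Given $\omega\in(0,\pi/2)$ and $\tau>0$, take the columns
$$e_*,\qquad C_k=e_*\cos\omega+e_k\sin\omega\quad(1\le k\le N),\qquad X_j=\sqrt{1-1/V}\,e_*+V^{-1/2}e_0 .$$
This design is invertible and has $V_j=V$. Set $\lambda=\tau/\tan(\omega/2)$, so that $\lambda\cos\omega+\tau\sin\omega=\lambda$.

Write $r_*$ for the $e_*$ coordinate of $r(y)$. Then $f(y)=\sqrt{1-1/V}\,r_*+y_0/\sqrt V$. Moreover,
$$y_*\ge\lambda\ \text{ and }\ \max_{1\le k\le N}|y_k|\le\tau\quad\Longrightarrow\quad r_*=\lambda, \tag{A.7}$$
because the projection of $y$ on the half-space $\{r_*\le\lambda\}$ then belongs to $\mathcal K$.

*The strong signal.* Fix $\xi>0$, and choose
$$\sin\omega=V^{-1/4},\qquad b=tV^{1/4},\qquad \tau=\sqrt{2\log N}+\xi .$$
Let the mean $\mu$ have $\mu_*=\lambda+b$ and $\mu_1=\dots=\mu_N=0$. Choose $\mu_0$ so that
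$$f(y)-\lambda=\sqrt{1-1/V}\,(r_*-\lambda)+(b+Z_0)/\sqrt V . \tag{A.8}$$
By (A.7), $1-P_d\le2\Phi(-b)+2N\Phi(-\tau)$. We have $2\Phi(-b)<e^{-b^2/2}$, and $N\Phi(-\tau)\to0$ as $N\to\infty$. We can therefore choose $N=N(V)\ge V$ such that
$$2\Phi(-b)+2N\Phi(-\tau)\le e^{-b^2/2}=e^{-t^2\sqrt V/2}.$$
Note that $\lambda\to\infty$ as $V\to\infty$.

*Signals that are not strong.* Consider the means $\mu+Ae_k$ for $1\le k\le N$, where $A=\tau+2t+\xi-a$. Under the $k$th mean, the event $y_k-\tau>2t+\xi/2$ has probability $\Phi(\xi/2-a)>1-\gamma$. We work on this event and discard further events of probability $o(1)$. In particular, we may assume that $y_*>\lambda$, and that $|y_l|\le\tau$ for $1\le l\le N$, $l\ne k$.

The projection of $y$ on the half-space $\{r:\langle C_k,r\rangle\le\lambda\}$ is
$$y-\{(y_*-\lambda)\cos\omega+(y_k-\tau)\sin\omega\}\,C_k.$$
Its $e_*$ coordinate equals
$$\lambda+(y_*-\lambda)\sin^2\omega-(y_k-\tau)\sin\omega\cos\omega=\lambda+V^{-1/4}\{t-(y_k-\tau)+o_P(1)\},$$
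which lies in $[0,\lambda]$. This projection therefore belongs to $\mathcal K$ and equals $r(y)$. By (A.8),
$$f(y)-\lambda=V^{-1/4}\{2t-(y_k-\tau)+o_P(1)\}\in(-2\lambda,0),$$
so $j$ is not selected. By symmetry in $k$, all these means have $P_d\le\gamma$ once $V$ is large.

*The power bound.* We use the truncated second moment method [10]. The likelihood ratio of the uniform mixture over these $N$ means to the mean $\mu$ is at least
$$\frac1N\sum_{k=1}^Ne^{Ay_k-A^2/2}\,1\{y_k\le\tau-2\xi\}.$$
Under $\mu$, this variable has mean $\Phi(a-2t-3\xi)$. Each summand is at most $e^{(\tau-2\xi)^2/2}$, so the variance is at most $N^{-1}e^{(\tau-2\xi)^2/2}\to0$. Every valid rule therefore satisfies
$$\alpha\ge\Phi(a-2t-3\xi)\,E_\mu\phi-o(1).$$
Letting $V\to\infty$ and then $\xi\downarrow0$ completes the proof. ∎

### A.8. Proof of Proposition 1

Use the design of Section A.7 with $V$ fixed, $N\to\infty$, and
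$$\omega=\pi/4,\qquad \tau=1.2\sqrt{2\log N},\qquad b=(\log N)^{1/4}.$$
Take $\mu_*=\lambda+b$ and $\mu_1=\dots=\mu_N=0$. Choose $\mu_0$ so that
$$f(y)+\lambda=\sqrt{1-1/V}\,(r_*-\lambda)+(b+y_0-\mu_0)/\sqrt V . \tag{A.9}$$
By (A.7), $0<f(y)+\lambda<2\lambda$ with probability tending to one. Hence $P_d\to0$.

Since $X\hat\theta_{LS}=y$, the expectation of $\widehat P_d$ is the selection probability under $y\sim N(\mu,2I)$. Under this law, with probability tending to one,
$$\max_{k\ge1}y_k>1.3\sqrt{2\log N},\qquad \min_{k\ge1}y_k>-\lambda,\qquad y_*\le\lambda+2b,\qquad y_0-\mu_0<b .$$

On this event, suppose that $r_*\ge\lambda-2b/\sqrt{V-1}$, a quantity which is positive for large $N$. Then no coefficient in the fit without $j$ is negative. Indeed, a negative coefficient on $e_*$ would force $r_*=-\lambda$. A negative coefficient on $C_k$ would give $r_k>y_k>-\lambda$, so $\langle C_k,r\rangle>-\lambda$, contrary to the KKT conditions.

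It follows that $y_k-r_k\le y_*-r_*=O(b)$ for all $k\ge1$. The constraint $r_*+r_k\le\sqrt2\lambda=\lambda+\tau$ then gives $\max_{k\ge1}y_k\le\tau+O(b)$, a contradiction for large $N$.

Thus $r_*<\lambda-2b/\sqrt{V-1}$, and (A.9) gives $f(y)<-\lambda$. The variable is selected, so $E\widehat P_d\to1$. Since $\widehat P_d\le1$, it converges to one in probability. ∎

## References

[1] Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**.

[2] Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**.

[3] Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* **214**.

[4] Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* **45**.

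[6] Cohen, J., Rosenfeld, E. and Kolter, J. Z. (2019). Certified adversarial robustness via randomized smoothing. *Proc. ICML*.

[7] Efron, B. and Tibshirani, R. (1998). The problem of regions. *Ann. Statist.* **26**.

[8] Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**.

[9] Ingber, A., Zamir, R. and Feder, M. (2013). Finite-dimensional infinite constellations. *IEEE Trans. Inform. Theory* **59**.

[10] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

[11] Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**.

[13] Kim, B. and Barber, R. F. (2023). Black-box tests for algorithmic stability. *Inf. Inference* **12**.

[14] Leeb, H. and Pötscher, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Ann. Statist.* **34**.

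[15] Li, Y., Hong, H. G., Ahmed, S. E. and Li, Y. (2019). Weak signals in high-dimensional regression: detection, estimation and prediction. *Appl. Stoch. Models Bus. Ind.* **35**.

[16] Liu, J., van Handel, R. and Verdú, S. (2018). Second-order converses via reverse hypercontractivity. arXiv:1812.10129.

[17] Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

[18] Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. Ser. B* **72**.

[19] Nesterov, Yu. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

[20] Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* **56**.

[21] Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**.

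[22] Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. Ser. B* **75**.

[23] Shao, J. and Chow, S.-C. (2002). Reproducibility probability in clinical trials. *Stat. Med.* **21**.

[24] Shi, P. and Qu, A. (2017). Weak signal identification and inference in penalized model selection. *Ann. Statist.* **45** 1214–1253.

[25] Shimodaira, H. (2004). Approximately unbiased tests of regions using multistep-multiscale bootstrap resampling. *Ann. Statist.* **32**.

[26] Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.* **9**.

[27] Sun, Q. and Melikechi, O. (2026). Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

[28] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. Ser. B* **58**.

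[29] Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**.

[30] Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Ann. Statist.* **36**.

[31] Zhang, Y., Shi, P., Zhu, Z., Wang, L. and Qu, A. (2023). Weak signal identification and inference in penalized likelihood models for categorical responses. *Statist. Sinica* **33** 759–786.

[32] Zou, H. (2006). The adaptive lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**.
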